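# Minimax mean integrated squared error for finite normal mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax mean integrated squared error (MISE) for estimating a normal mixture density with at most $m$ components, each with standard deviation at least $\sigma$, is shown to be of order $\sqrt{\min(m,\ln n)}/(n\sigma)$, uniformly in $m$, $n$ and $\sigma$. The means, weights and variances are otherwise arbitrary. The largest reduction in MISE relative to the empirical distribution function that can be guaranteed over the same class is of order $\sigma/\{n\sqrt{\min(m,\ln n)}\}$. Thus the risk grows as the square root of the number of parameters, and knowledge of that number improves on the rates of kernel smoothing exactly when $m=o(\ln n)$. In this range, as $m\to\infty$, the constants are found exactly for mixtures with a common unknown variance, and to within a factor of $2/\sqrt3$ in general.

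The results rest on an asymptotically sharp inequality, proved using random matrices, by which the difference of two mixtures is nearly band-limited however close they are. A penalised least squares fit attains the rate for the density without knowledge of $m$ or $\sigma$.

**Key Words and Phrases:** Bernstein inequality, distribution function, finite sample, infinite order kernel, normal mixture, second order minimax.

**MSC 2020 subject classifications:** 62G05, 62G07, 62C20, 41A17.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are drawn independently from a distribution function (cdf) $F$ whose density is the normal mixture (NM)
$$
f(x)=\sum_{j=1}^m w_j\,\phi(x;\mu_j,\sigma_j^2),\qquad w_j\ge0,\quad \sum_{j=1}^m w_j=1. \tag{1.1}
$$
The accuracy of an estimator of $f$ or $F$ is measured by its MISE, the expected squared $L^2(\mathbb R)$ distance from the target. The empirical distribution function (EDF) has MISE $V_F/n$, where $V_F=\int F(1-F)=\mathrm E|X_1-X_2|/2$.

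Exact MISE of kernel estimators under (1.1) was obtained by Marron and Wand (1992) for the density and by Oryshchenko (2016) for the cdf. The latter paper points out that something better than a kernel estimator may be available when (1.1) is known to hold, but does not pursue this. Its simulations show that a kernel estimator often beats the fitted mixture, even when the fit uses the true $m$. This raises the question of how much the knowledge of (1.1) is worth when it is used in the best possible way.

For unrestricted $m$ the answer is known. The infinite order kernel estimates the density with MISE of order $\sqrt{\ln n}/n$ (Ibragimov, 2001), and no estimator has a better rate over all normal location mixtures (Kim, 2014). For the cdf, the quantity of interest is the reduction in MISE relative to the EDF. Golubev and Levit (1996) developed its minimax theory for smoothness classes. Abdous (1993) found the best reduction obtainable with a kernel, and Chacón, Monfort and Tenreiro (2014) showed that it is of order $1/n$ for band-limited densities. Normal mixtures are not band-limited.

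For fixed $m$ the rate is parametric, and the difficulty lies in the dependence on $m$. For location mixtures with known variance, Doss, Wu, Yang and Zhou (2023) bound the squared Hellinger error by $m^{O(m)}/n$ when the means are bounded, and Saha and Guntuboyina (2020) bound it by a multiple of $m(\ln n)^2/n$. Zhang and Volgushev (2026) obtain the rate $1/n$ for nonparametric maximum likelihood at each fixed finite mixture. Hellinger bounds carry over to MISE, but these ones are at best linear in $m$, as a count of parameters would suggest.

This paper shows that the correct dependence is $\sqrt m$, until $m$ reaches the order of $\ln n$. The result covers unequal and unknown variances, and needs no bound on the means and no separation between components. A companion result is given for the cdf. For mixtures with a common variance, when $m\to\infty$ and $m=o(\ln n)$, the minimax MISE for the density and the best guaranteed reduction for the cdf are asymptotically
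$$
\frac{2\sqrt m}{\pi n\sigma}\qquad\text{and}\qquad\frac{\sigma}{2\pi n\sqrt m}.
$$

The reason is that the difference of two such mixtures has almost all of its $L^2$ norm at frequencies below about $2\sqrt m/\sigma$, however much cancellation takes place. The closest earlier result is the Bernstein inequality of Erdélyi (2006): a linear combination $u$ of $K$ translates of one Gaussian satisfies $\|u'\|\le C\sqrt K\|u\|$. Combined with the arguments below, it would give the order of the upper bounds when the variance is common and known. The inequality proved here allows unequal variances and has the best leading constant. Its proof uses the link between determinants of Gaussians and random matrices that is familiar from, e.g., Johansson (2001).

Section 2 states the inequality, the finite sample MISE bounds and the minimax results, and compares them with kernel smoothing. Section 3 treats unknown $m$ and $\sigma$, and Section 4 lists the questions that remain. Appendix A contains the proofs, and Appendix B constructs the least favourable mixtures.

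## 2 Main results

The standard normal density and cdf are written $\phi$ and $\Phi$. The $L^2(\mathbb R)$ norm is $\|\cdot\|$, the Fourier transform is $\varphi_u(t)=\int e^{itx}u(x)\,dx$, and $u^{(-1)}(x)=\int_{-\infty}^xu$. The empirical characteristic function is $\varphi_n$. The letters $c$ and $C$ denote positive absolute constants which may change between occurrences.

### 2.1 Normal mixture distributions

Let $\mathcal M_m(\sigma)$ be the class of densities (1.1) with $\sigma_j\ge\sigma$ for all $j$. Let $\mathcal E_m(\sigma)$ be the subclass with $\sigma_1=\cdots=\sigma_m$, the common value being unknown. For either class $\mathcal C$, define
$$
R_n(\mathcal C)=\inf_{\tilde f}\sup_{f\in\mathcal C}\operatorname{MISE}[\tilde f],\qquad
D_n(\mathcal C)=\sup_{\tilde F}\inf_{f\in\mathcal C}\Big\{\frac{V_F}{n}-\operatorname{MISE}[\tilde F]\Big\},
$$
where $\tilde f$ and $\tilde F$ range over all estimators. Thus $D_n$ is the largest improvement on the EDF that can be guaranteed throughout $\mathcal C$. By a change of scale, $R_n$ is proportional to $1/\sigma$ and $D_n$ to $\sigma$, so the lower bound on the standard deviations cannot be dropped.

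### 2.2 Effective bandwidth

A finite signed measure $\nu$ is said to have at most $N$ sign changes if the line can be partitioned into at most $N+1$ intervals, possibly single points, on each of which $\nu$ is either nonnegative or nonpositive.

**Theorem 1.** *Let $u(x)=\int\phi(x;y,\sigma^2)\,\nu(dy)$, where $\nu$ has at most $N$ sign changes. Then for all $x\ge0$,*
$$
\int_{\sigma|t|>\sqrt{2N}+x}|\varphi_u(t)|^2dt\le 2(N+1)e^{-x^2}\int|\varphi_u(t)|^2dt, \tag{2.1}
$$
*and*
$$
\sigma\|u'\|\le\Big\{\sqrt{2N}+\sqrt{1+\ln(2N+2)}\Big\}\|u\|. \tag{2.2}
$$
*Both inequalities hold for $u=f-g$, with $N=2m$ if $f,g\in\mathcal E_m(\sigma)$ and with $N=4m-2$ if $f,g\in\mathcal M_m(\sigma)$.*

The point of (2.1) is that it is a relative bound. The elementary bound $|\varphi_{f-g}(t)|\le2e^{-\sigma^2t^2/2}$ is uninformative about a difference of size $n^{-1/2}$ until $\sigma|t|$ reaches $\sqrt{\ln n}$. The coefficient $\sqrt2$ of $\sqrt N$ in (2.1) cannot be reduced, since the proof of Theorem 2 would then contradict the lower bound in Theorem 3.

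### 2.3 Bias-corrected infinite order kernel

Let $\widehat f$ and $\widehat F$ be the sinc kernel estimators with bandwidth $h$,
$$
\widehat f(x)=\frac1n\sum_{i=1}^n\frac{\sin\{(x-X_i)/h\}}{\pi(x-X_i)},\qquad
\widehat F(x)=\frac12+\frac1{\pi n}\sum_{i=1}^n\operatorname{Si}\Big(\frac{x-X_i}{h}\Big),
$$
where $\operatorname{Si}$ is the sine integral. Write $\Pi$ for the orthogonal projection onto the frequencies $|t|\le1/h$, so that $\mathrm E\widehat f=\Pi f$.

Choose a fitted mixture $\tilde f\in\mathcal C$, with cdf $\tilde F$, such that
$$
\|\Pi\tilde f-\widehat f\|\le\inf_{g\in\mathcal C}\|\Pi g-\widehat f\|+(\pi nh)^{-1/2}. \tag{2.3}
$$
The first such member of a countable dense subset of $\mathcal C$ is a measurable choice. Then subtract from each kernel estimator the exact bias that it would have under $\tilde f$:
$$
\check f=\widehat f-(\Pi\tilde f-\tilde f),\qquad \check F=\widehat F-(\mathrm E_{\tilde f}\widehat F-\tilde F).
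$$
This is an additive analogue of the parametric start of Hjort and Glad (1995).

**Theorem 2.** *Let $\mathcal C=\mathcal E_m(\sigma)$ and $N=2m$, or $\mathcal C=\mathcal M_m(\sigma)$ and $N=4m-2$. For $0<\epsilon\le1/10$, set*
$$
h=\frac{\sigma}{\sqrt{2N}+\sqrt{\ln\{2(N+1)/\epsilon\}}}.
$$
*Then for every $n\ge1$ and every $f\in\mathcal C$,*
$$
\operatorname{MISE}[\check f]\le\frac{1+10\epsilon}{\pi nh},\qquad
\operatorname{MISE}[\check F]\le\frac{V_F}{n}-(1-11\epsilon)\frac{h}{\pi n}. \tag{2.4}
$$

The bandwidth does not depend on $n$. Apart from the terms in $\epsilon$, these are the bounds that the sinc kernel would give if $f$ were band-limited to $[-1/h,1/h]$.

### 2.4 Minimax MISE

**Theorem 3.** *(a) For all $m\ge1$, $n\ge3$ and $\sigma>0$, and for $\mathcal C$ equal to either $\mathcal E_m(\sigma)$ or $\mathcal M_m(\sigma)$,*
$$
c\,\frac{\sqrt{\min(m,\ln n)}}{n\sigma}\le R_n(\mathcal C)\le C\,\frac{\sqrt{\min(m,\ln n)}}{n\sigma},
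$$
$$
\frac{c\,\sigma}{n\sqrt{\min(m,\ln n)}}\le D_n(\mathcal C)\le\frac{C\,\sigma}{n\sqrt{\min(m,\ln n)}}.
$$

*(b) If $m\to\infty$ and $m/\ln n\to0$, then*
$$
R_n(\mathcal E_m(\sigma))\sim\frac{2\sqrt m}{\pi n\sigma},\qquad
D_n(\mathcal E_m(\sigma))\sim\frac{\sigma}{2\pi n\sqrt m}. \tag{2.5}
$$
*These values are attained by $\check f$ and $\check F$ with $\epsilon=1/m$.*

*(c) Under the conditions of (b), all limit points of*
$$
\frac{\pi n\sigma}{\sqrt m}\,R_n(\mathcal M_m(\sigma))\qquad\text{and}\qquad\frac{\sigma}{\pi n\sqrt m\,D_n(\mathcal M_m(\sigma))}
$$
*lie in $[\sqrt6,\sqrt8]$.*

The lower bounds in (b) use only mixtures whose components all have one fixed variance. Not knowing a common variance therefore costs nothing asymptotically. By (c), allowing the variances to differ multiplies the minimax risk by a factor between $\sqrt{3/2}$ and $\sqrt2$.

### 2.5 Analysis of MISE

Every class considered contains $N(0,\sigma^2)$. Put $\rho(t)=e^{-\sigma^2t^2}$. At this distribution, the smallest density MISE and the largest cdf reduction obtainable with any nonrandom kernel and bandwidth are
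$$
\frac1\pi\int_0^\infty\frac{\rho(1-\rho)}{1+(n-1)\rho}\,dt\sim\frac{\sqrt{\ln n}}{\pi n\sigma},\qquad
\frac1{\pi n}\int_0^\infty\frac{(1-\rho)^2}{1+(n-1)\rho}\,\frac{dt}{t^2}\sim\frac{\sigma}{\pi n\sqrt{\ln n}}; \tag{2.6}
$$
see Watson and Leadbetter (1963) and Abdous (1993). The sinc kernel attains these orders over all of $\mathcal M_m(\sigma)$. By Theorem 3, such kernel estimators are rate optimal if and only if $m/\ln n$ is bounded away from zero.

Comparing (2.5) with (2.6), the effect of knowing the model is to replace $\ln n$ by $4m$. As $\ln400<6$, this suggests little advantage in the worst case at the sample sizes simulated in Oryshchenko (2016), even for $m=2$. The comparison is only indicative, since (2.5) is asymptotic in $m$.

In large samples the mixture structure does pay. For a fixed mixture, $\varphi_f\ne0$ almost everywhere, so the infeasible minimum MISE of kernel cdf estimators is $V_F/n-o(1/n)$ by dominated convergence. With $\epsilon<1/11$, the feasible estimator $\check F$ improves on that minimum in the leading term.

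The constant also has an interpretation in terms of Gaussian-based kernels. The kernel of order $2r$ and bandwidth $h$ contributes the term $-h\psi(g_{2r})/n$ to the integrated variance, with $\psi(g_{2r})\sim1/(\pi\sqrt{2r})$ (Oryshchenko, 2016, Theorem 2). The minimax reduction in (2.5) is the size of this term for $h=\sigma$ and kernel order $4m$.

## 3 Selection of the number of components

The estimators in Theorem 2 require $m$ and $\sigma$. For the density, both can be chosen from the data. For a finite normal mixture $g$ with $m(g)$ components and smallest standard deviation $\sigma(g)$, let
$$
b(g)=\frac{\sqrt{\min\{m(g),\ln n\}}}{\sigma(g)}.
$$
Let $\mathcal G_n$ consist of all finite normal mixtures with $\sigma(g)\ge1/n$. Let $\bar f$ minimise over $\mathcal G_n$, to within $n^{-2}$, the criterion
$$
\|g\|^2-\frac2n\sum_{i=1}^ng(X_i)+\frac{\kappa\,b(g)}{n}. \tag{3.1}
$$
The first two terms form the integrated squared error criterion of Scott (2001).

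**Theorem 4.** *There is an absolute constant $\kappa$ such that, for $n\ge3$ and any bounded density $f$, not necessarily a normal mixture,*
$$
\operatorname{MISE}[\bar f]\le\inf_{g\in\mathcal G_n}\Big\{3\|g-f\|^2+\frac{4\kappa\,b(g)}{n}\Big\}+\frac{C\|f\|_\infty^2}{n\|f\|^2}+\frac C{n^2}. \tag{3.2}
$$
*In particular, simultaneously for all $m\ge1$ and $1/n\le\sigma\le n$,*
$$
\sup_{f\in\mathcal M_m(\sigma)}\operatorname{MISE}[\bar f]\le C\,\frac{\sqrt{\min(m,\ln n)}}{n\sigma}.
$$

Thus an estimator that is itself a normal mixture attains the minimax rate, with no logarithmic cost of adaptation. Its penalty grows as $\sqrt m$ and then levels off, whereas the Akaike and Bayesian penalties on the likelihood are linear in $m$.

## 4 Concluding remarks

For the purposes of MISE, a normal mixture with $m$ components behaves like a density band-limited at a frequency of order $\sqrt{\min(m,\ln n)}/\sigma$. This one quantity determines the minimax risk for the density, the guaranteed improvement on the EDF, and a suitable penalty for model selection.

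Two exact constants are not determined here: the one for unequal variances, which Theorem 3(c) only brackets, and the one for $m$ proportional to $\ln n$. It is also open whether the cdf reduction can be attained without knowledge of $m$. The fits (2.3) and (3.1) are nonconvex, and neither their computation nor the calibration of $\kappa$ has been addressed.

# Appendices

## A Proofs

Three facts about random matrices are used. For $t\in\mathbb R^M$, let $\Delta(t)=\prod_{j<l}(t_l-t_j)$ and $\mathbf t=\operatorname{diag}(t)$. First, if $U$ is a Haar distributed unitary matrix, then
$$
\det(e^{it_ly_j})_{j,l=1}^M=a_M\Delta(t)\Delta(y)\,\mathrm E\exp\{i\operatorname{tr}(\mathbf tU\mathbf yU^*)\} \tag{A.1}
$$
for a constant $a_M\ne0$ (Harish-Chandra, 1957; Itzykson and Zuber, 1980). Second, let $W$ be an $M\times M$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}W^2}$. Its eigenvalues have density proportional to $\Delta(t)^2e^{-|t|^2}$. Third,
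$$
\mathrm E\operatorname{tr}e^{sW}=e^{s^2/4}\sum_{k=0}^{M-1}\binom M{k+1}\frac{(s^2/2)^k}{k!}. \tag{A.2}
$$
For the last two, see Haagerup and Thorbjørnsen (2003).

**Proof of Theorem 1.** Take $\sigma=1$ and $\nu\ne0$. The main step is to prove that, for $s\ge0$,
$$
\int e^{st}|\varphi_u(t)|^2dt\le(N+1)e^{s\sqrt{2N}+s^2/4}\int|\varphi_u(t)|^2dt. \tag{A.3}
$$
By truncation and dominated convergence, $\nu$ may be assumed compactly supported. It is then a real linear combination of probability measures $\nu_1,\ldots,\nu_M$, $M\le N+1$, carried by disjoint bounded intervals ordered from left to right. Put
$$
\varphi_j(t)=e^{-t^2/2}\int e^{ity}\nu_j(dy),\qquad A(s)_{jk}=\int e^{st}\varphi_j(t)\overline{\varphi_k(t)}\,dt.
$$
The $\varphi_j$ are linearly independent, so $A(s)$ is positive definite. The ratio of the two integrals in (A.3) is at most the largest eigenvalue of $A(0)^{-1}A(s)$, and hence at most its trace.

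Let $\Xi(t)=\det(\varphi_j(t_l))$. The Cauchy–Binet formula for integrals gives
$$
\det\{A(0)+zA(s)\}=\frac1{M!}\int_{\mathbb R^M}|\Xi(t)|^2\prod_l(1+ze^{st_l})\,dt.
$$
Taking the logarithmic derivative at $z=0$,
$$
\operatorname{tr}\{A(0)^{-1}A(s)\}=\frac{\int|\Xi(t)|^2\sum_le^{st_l}\,dt}{\int|\Xi(t)|^2\,dt}. \tag{A.4}
$$

By multilinearity,
$$
\Xi(t)=e^{-|t|^2/2}\int\det(e^{it_ly_j})\,\nu_1(dy_1)\cdots\nu_M(dy_M).
$$
Because the intervals are ordered, $\Delta(y)>0$ almost everywhere in this integral. Draw $y$ from the probability measure proportional to $\Delta(y)\prod_j\nu_j(dy_j)$, independently of $U$, and set $Y=U\mathbf yU^*$. Let $Z$ be the difference of two independent copies of $Y$. By (A.1), $|\Xi(t)|^2$ is proportional to
$$
\Delta(t)^2e^{-|t|^2}\,\mathrm Ee^{i\operatorname{tr}(\mathbf tZ)}.
$$
The law of $Z$ is invariant under unitary conjugation. Therefore, with $W$ independent of $Z$, the ratio (A.4) equals
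$$
\frac{\mathrm E\big[e^{i\operatorname{tr}(WZ)}\operatorname{tr}e^{sW}\big]}{\mathrm E\,e^{i\operatorname{tr}(WZ)}}
=\frac{\mathrm E\big[e^{-\operatorname{tr}Z^2/4}\operatorname{tr}e^{s(W+iZ/2)}\big]}{\mathrm E\,e^{-\operatorname{tr}Z^2/4}}. \tag{A.5}
$$
The equality follows by completing the square and shifting the contours in the $M^2$ real coordinates of $W$. The shift is valid because $\operatorname{tr}e^{sW}$ is an entire function of these coordinates with at most exponential growth.

By Schur triangularisation, the eigenvalues of $W+iZ/2$ are $e_l^*(W+iZ/2)e_l$ for some orthonormal basis $e_1,\ldots,e_M$. Their real parts are $e_l^*We_l$, so Jensen's inequality gives
$$
\big|\operatorname{tr}e^{s(W+iZ/2)}\big|\le\sum_l\exp(s\,e_l^*We_l)\le\sum_le_l^*e^{sW}e_l=\operatorname{tr}e^{sW}.
$$
The weights $e^{-\operatorname{tr}Z^2/4}$ are positive and independent of $W$, so (A.5) is at most $\mathrm E\operatorname{tr}e^{sW}$. In (A.2), $\binom M{k+1}\le(N+1)N^k/k!$, and $\sum_kz^k/k!^2\le e^{2\sqrt z}$ for $z\geq0$. This proves (A.3).

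Since $|\varphi_u|^2$ is even, (2.1) follows from (A.3) and Markov's inequality with $s=2x$. Under the probability density proportional to $|\varphi_u|^2$, (2.1) bounds the mean of $(|t|-\sqrt{2N})_+^2$ by $1+\ln(2N+2)$. Minkowski's inequality then gives (2.2).

It remains to count sign changes. Note that (2.1) and (2.2) only become weaker as $\sigma$ decreases. Suppose that $f,g\in\mathcal E_m(\sigma)$, and that $f$ has the smaller common standard deviation, say $a$. Then $f-g$ is $N(0,a^2)$ convolved with a measure that is nonpositive outside at most $m$ points. Hence $N=2m$ applies.

In general, $f-g=\sum_{j=1}^{2m}\alpha_j\phi(\cdot\,;\mu_j,\sigma_j^2)$ with $\sigma_1\ge\cdots\ge\sigma_{2m}\ge\sigma$. Following Kalai, Moitra and Valiant (2010), set
$$
\lambda_1=\alpha_1\delta_{\mu_1},\qquad\lambda_j=\lambda_{j-1}*N(0,\sigma_{j-1}^2-\sigma_j^2)+\alpha_j\delta_{\mu_j}.
$$
Convolution with a normal law does not increase the number of sign changes (Karlin, 1968, Chapter 5), and adding an atom increases it by at most two. Thus $\lambda_{2m}$ has at most $4m-2$ sign changes, and $f-g=\lambda_{2m}*N(0,\sigma_{2m}^2)$. ∎

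**Proof of Theorem 2.** Let $T=1/h$ and $u=\tilde f-f$. By Parseval's identity,
$$
\mathrm E\|\widehat f-\Pi f\|^2=\frac1{\pi n}\int_0^T(1-|\varphi_f|^2)\,dt\le\frac T{\pi n}.
$$
By (2.3), $\|\Pi u\|\le2\|\widehat f-\Pi f\|+\{T/(\pi n)\}^{1/2}$, and so $\mathrm E\|\Pi u\|^2\le9T/(\pi n)$. The choice of $h$ and (2.1) give $\|u-\Pi u\|^2\le\epsilon\|u\|^2$ for every sample. Therefore
$$
\mathrm E\|u-\Pi u\|^2\le\frac{\epsilon}{1-\epsilon}\,\mathrm E\|\Pi u\|^2\le\frac{10\epsilon T}{\pi n}. \tag{A.6}
$$
The decomposition $\check f-f=(\widehat f-\Pi f)+(u-\Pi u)$ is orthogonal, which proves the first bound.

The Fourier transform of $\check F-F$ is $i/t$ times that of $\check f-f$, and $V_F=\pi^{-1}\int_0^\infty(1-|\varphi_f|^2)t^{-2}dt$. Hence
$$
\operatorname{MISE}[\check F]=\frac{V_F}n-\frac1{\pi n}\int_T^\infty\frac{1-|\varphi_f|^2}{t^2}\,dt+\frac1\pi\,\mathrm E\int_T^\infty\frac{|\varphi_u|^2}{t^2}\,dt.
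$$
For $t\ge T$, $|\varphi_f(t)|^2\le e^{-\sigma^2T^2}\le\epsilon$. By (A.6), the last term is at most $10\epsilon/(\pi nT)$. The second bound follows. ∎

**Proof of Theorem 3.** By scaling, take $\sigma=1$.

*Attainability.* Theorem 2 with $\epsilon=1/22$ gives $R_n\le C\sqrt m/n$ and $D_n\ge c/(n\sqrt m)$. With $\epsilon=1/m$ and $m\to\infty$, one has $1/h\sim\sqrt{2N}$. This gives the constants $2$ in (b) and $\sqrt8$ in (c).

For large $m$, use the uncorrected estimators with $1/h=T=\sqrt{\ln(n+1)}$. Since $|\varphi_f(t)|^2\le e^{-t^2}$,
$$
\operatorname{MISE}[\widehat f]\le\frac T{\pi n}+\frac1\pi\int_T^\infty e^{-t^2}dt\le\frac{CT}n,
$$
$$
\frac{V_F}n-\operatorname{MISE}[\widehat F]=\frac1{\pi n}\int_T^\infty\frac{1-(n+1)|\varphi_f|^2}{t^2}\,dt\ge\frac1{4\pi nT}.
$$
In the last integral the numerator is nonnegative, and exceeds $1/2$ for $t\ge2T$.

*Converse.* Fix $0<\eta\le1/4$. Let $p=2$ for $\mathcal E_m$ and $p=3$ for $\mathcal M_m$. Take $m_0,c_0,d,v_k$ and the family $f_\theta$ from Lemma 1 in Appendix B, and suppose that $m_0\le m\le c_0\ln n$. Below, $\tau_m$ denotes quantities that decay exponentially in $m$, uniformly in such $n$.

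Give the coordinates of $\theta$ independent priors with density $n^{1/4}\cos^2(\pi n^{1/4}\theta_k/2)$ on $[-n^{-1/4},n^{-1/4}]$. Each has Fisher information $\pi^2\sqrt n$. Let $\mathcal I(\theta)$ be the information matrix of $f_\theta$. The van Trees inequality (Gill and Levit, 1995) states that, for a smooth real function $\Psi(\theta)$ and any estimator $\tilde\Psi$,
$$
\mathrm E\{\tilde\Psi-\Psi(\theta)\}^2\ge\frac{\sum_k(\mathrm E\,\partial_k\Psi)^2}{n\,\lambda_{\max}(\mathrm E\,\mathcal I(\theta))+\pi^2\sqrt n}, \tag{A.7}
$$
where expectations include the prior. The $v_k$ are orthonormal in $L^2(1/\phi)$. By (B.1), for any unit vector $z$,
$$
\{z^\top\mathcal I(\theta)z\}^{1/2}\le(1-e^{-c_1m})^{-1/2}+\sqrt d\,e^{-c_1m/2}.
$$
The denominator in (A.7) is therefore at most $n(1+\tau_m)$.

The remainder $r=\partial_kf_\theta-v_k$ integrates to zero, so $r^{(-1)}(x)=\int\{1_{y\le x}-F_\theta(x)\}r(y)\,dy$. Using the Cauchy–Schwarz inequality for the second bound,
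$$
\|r\|^2\le\|f_\theta\|_\infty\int\frac{r^2}{f_\theta}\le\tau_m,\qquad
\|r^{(-1)}\|^2\le V_{F_\theta}\int\frac{r^2}{f_\theta}\le\tau_m.
$$
Apply (A.7) to $\Psi=f_\theta(x)$ and to $\Psi=F_\theta(x)$, and integrate over $x$. For arbitrary estimators this gives
$$
n\,\mathrm E\|\tilde f-f_\theta\|^2\ge\sum_{k=1}^d\|v_k\|^2-\tau_m,\qquad
n\,\mathrm E\|\tilde F-F_\theta\|^2\ge\sum_{k=1}^d\|v_k^{(-1)}\|^2-\tau_m.
$$
Since $|\varphi_{v_k}(t)|^2=t^{2k}e^{-t^2}/k!$,
$$
\|v_k\|^2=\frac{\Gamma(k+1/2)}{2\pi k!}\sim\frac{k^{-1/2}}{2\pi},\qquad
\|v_k^{(-1)}\|^2=\frac{\Gamma(k-1/2)}{2\pi k!}\sim\frac{k^{-3/2}}{2\pi},
$$
and $\sum_{k\ge1}\|v_k^{(-1)}\|^2=(2\pi)^{-1}\int(1-e^{-t^2})t^{-2}dt=V_\Phi$. Using also $V_{F_\theta}\le V_\Phi+\tau_m$, any class containing the family satisfies
$$
R_n\ge\frac{\sqrt d}{\pi n}\{1-o(1)\},\qquad D_n\le\frac{1+o(1)}{\pi n\sqrt d} \tag{A.8}
$$
as $m\to\infty$, uniformly over $n$ with $m\le c_0\ln n$. Here $d\sim2(1-2\eta)pm$. For $p=3$, passing from $\mathcal M_m(1-\eta)$ to $\mathcal M_m(1)$ costs a factor $1-\eta$. Letting $\eta\to0$ gives the constant $\sqrt{2p}$, which completes (b) and (c).

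For (a), take $p=2$ and $\eta=1/4$. The classes increase with $m$, so (A.8) may be used with $\min(m,\lfloor c_0\ln n\rfloor)$ components whenever this number exceeds a suitable absolute constant. Otherwise $\min(m,\ln n)$ is bounded. In that case $D_n\le V_\Phi/n$ trivially, and $R_n\ge c/n$ by the two-point bound for $\phi(x)$ and $\phi(x-n^{-1/2})$. ∎

**Proof of Theorem 4.** The argument follows the penalisation scheme of Barron, Birgé and Massart (1999), with (2.2) in place of a bound on dimension. Write $\nu_n(u)=n^{-1}\sum_iu(X_i)-\int uf$, $Q=\|f\|_\infty$ and $\bar\sigma=2/\|f\|^2$.

*Partition.* For integers $i,j\ge0$, form the cell $\lambda=(i,j)$ of those $g\in\mathcal G_n$ with
$$
4^i\le\min\{m(g),\ln n\}<4^{i+1},\qquad2^{-j-1}\bar\sigma\le\sigma(g)<2^{-j}\bar\sigma.
$$
Set $B_\lambda=2^{i+j}/\bar\sigma$, so that $B_\lambda\le b(g)$ on the cell. In each nonempty cell fix a member $g_\lambda$ whose distance from $f$ is within $1/n$ of the infimum.

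The remaining mixtures, with $\sigma(g)\ge\bar\sigma$, form one further cell $\lambda=*$. For this cell set $B_*=1/\bar\sigma$ and $g_*=0$. Its members satisfy $\|g\|^2\le1/(2\sqrt\pi\bar\sigma)\le\|f\|^2/4$, and hence $\|f\|\le2\|g-f\|$.

For every cell, with $B=B_\lambda$, every $g$ in it, and $u=g-g_\lambda$,
$$
\|g_\lambda-f\|\le2\|g-f\|+\frac1n,\qquad\|u'\|\le CB\Big(\|u\|+\frac1n\Big). \tag{A.9}
$$
The second inequality is (2.2) if $4^{i+1}\le\ln n$, and is (2.2) with $N=0$ if $\lambda=*$. In the other cells, let $a=\min\{\sigma(g),\sigma(g_\lambda)\}\ge1/n$. Split $\int t^2|\varphi_u|^2$ at $|t|=\sqrt{8\ln n}/a\le CB$. Since $|\varphi_u(t)|\le2e^{-a^2t^2/2}$, the outer part is at most $Ca^{-3}n^{-4}\le CB^2n^{-3}$.

In addition,
$$
\|g_\lambda-f\|_\infty\le2Q+2\sqrt B\,\|g_\lambda-f\|. \tag{A.10}
$$
This is clear for $\lambda=*$. Otherwise $\ln g_\lambda(x)+x^2/\{2\sigma(g_\lambda)^2\}$ is convex. So $g_\lambda$ exceeds half its maximum on an interval of length $2\sigma(g_\lambda)\ge1/B$, and comparison with $f\le Q$ on that interval gives (A.10).

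*Deviation within a cell.* Let $\xi$ be the supremum of $|\nu_n(u)|$ over functions with $\|u\|^2+\|u'\|^2/B^2\le1$. Such functions satisfy $\|u\|_\infty^2\le B/2$ and $\int u^2f\le Q$, and
$$
\mathrm E\xi^2=\frac1{2\pi}\int\frac{\mathrm E|\varphi_n-\varphi_f|^2}{1+t^2/B^2}\,dt\le\frac B{2n}.
$$
Talagrand's inequality (Bousquet, 2002) states that such a supremum, over a separable class with uniform bound $H$ and variances at most $v$, exceeds $C(\mathrm E\xi+\sqrt{vx/n}+Hx/n)$ with probability at most $e^{-x}$. Apply it to $\xi$, and apply Bernstein's inequality with (A.10) to the single function $g_\lambda-f$. By (A.9), with probability at least $1-3e^{-x}$, every $g$ in the cell satisfies
$$
|\nu_n(g-f)|\le C\Big(\|g-f\|+\frac1n\Big)\Big(\sqrt{\frac Bn}+\sqrt{\frac{Qx}n}+\frac{\sqrt B\,x}n\Big)+\frac{CQx}n.
$$
On the same event, for an absolute constant $C_1$,
$$
S_\lambda:=\sup_{g\text{ in the cell}}\Big\{2|\nu_n(g-f)|-\frac12\|g-f\|^2\Big\}\le C_1\Big(\frac Bn+\frac{Qx}n+\frac{Bx^2}{n^2}+\frac1{n^2}\Big).
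$$

*Summation.* Take $\kappa=3C_1$. Integrating the tail bound,
$$
\mathrm E\Big(S_\lambda-\frac{\kappa B}n-\frac{C_1}{n^2}\Big)_+\le C\Big(\frac Qne^{-B/Q}+Be^{-\sqrt n}\Big)\le C\Big(\frac{Q^2}{nB}+Be^{-\sqrt n}\Big).
$$
Over the nonempty cells $(i,j)$, one has $\sum1/B_\lambda\le4\bar\sigma$ and $\sum B_\lambda\le4n\sqrt{\ln n}$. For the last cell, $\mathrm E(S_*)_+\le C(Q/n+n^{-2})$, and $Q\le Q^2/\|f\|^2$. Hence there is a random variable $S\ge0$, with $\mathrm ES\le C\{Q^2/(n\|f\|^2)+n^{-2}\}$, such that
$$
2|\nu_n(g-f)|\le\frac12\|g-f\|^2+\frac{\kappa b(g)}n+S\qquad\text{for all }g\in\mathcal G_n.
$$
Up to a term free of $g$, the criterion (3.1) equals $\|g-f\|^2-2\nu_n(g-f)+\kappa b(g)/n$. Comparing its values at $\bar f$ and at any $g\in\mathcal G_n$,
$$
\frac12\|\bar f-f\|^2\le\frac32\|g-f\|^2+\frac{2\kappa b(g)}n+2S+\frac1{n^2}.
$$
This proves (3.2). For $f\in\mathcal M_m(\sigma)$, take $g=f$ and note that $Q^2\le\|f\|\|f'\|\le C\|f\|^2/\sigma$, by (2.2) with $N=0$. ∎

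## B Least favourable mixtures

Let $v_k=(-1)^k\phi^{(k)}/\sqrt{k!}$, $k\ge0$. These functions are orthonormal in $L^2(1/\phi)$ and integrate to zero for $k\ge1$. Kim (2014) used Hermite perturbations with continuous mixing distributions. Here they must be produced with $m$ components having $p$ free parameters each. The following lemma shows that almost $2pm$ of them can be matched in the Fisher metric, up to exponentially small errors, provided the metric is the one stated. Write $\partial_k=\partial/\partial\theta_k$.

Since the family has only $pm$ free parameters, the functions matched cannot be $2pm$ orthonormal scores. The resolution is that $v_1,\ldots,v_d$ are orthonormal in $L^2(1/\phi)$ but far from orthonormal in $L^2(1/f_\theta)$, because $f_\theta$ has a thin floor that is much heavier than the tails of $\phi$. The proof of Theorem 3 uses only an upper bound on the information matrix, which is allowed to be singular.

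**Lemma 1.** *Let $p\in\{2,3\}$ and $0<\eta\le1/4$. There are positive constants $m_0,c_0,c_1$, depending only on $\eta$, for which the following holds whenever $m_0\le m\le c_0\ln n$. Put $d=\lfloor2(1-2\eta)pm\rfloor$. There is a family $f_\theta$, $\theta\in[-n^{-1/4},n^{-1/4}]^d$, with weights, means and variances affine in $\theta$, contained in $\mathcal E_m(1)$ if $p=2$ and in $\mathcal M_m(1-\eta)$ if $p=3$, such that for all $\theta$ and $1\le k\le d$,*
$$
f_\theta\ge(1-e^{-c_1m})\phi,\qquad V_{F_\theta}\le V_\Phi+e^{-c_1m},\qquad\int\frac{(\partial_kf_\theta-v_k)^2}{f_\theta}\le e^{-c_1m}. \tag{B.1}
$$

**Proof.** Throughout, $m$ is sufficiently large in terms of $\eta$.

*Step 1: halving the degree.* Define $H_j$ by $\sum_jH_j(x)z^j/j!=e^{2xz-z^2}$, and let $\chi_j=\phi H_j/\sqrt{2^jj!}$. The $\chi_j$ are orthogonal in $L^2(\mathbb R)$, with $\|\chi_j\|^2=1/(2\sqrt\pi)$. Comparison with $\sum_kv_k(x)z^k/\sqrt{k!}=\phi(x)e^{xz-z^2/2}$ gives
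$$
v_k=\sum_{j+2l=k}(-1)^l\Big\{\binom kj2^{-k}\binom{2l}l4^{-l}\Big\}^{1/2}\chi_j,\qquad
\chi_j=\sum_{i+2l=j}2^{i-j/2}\Big(\frac{j!}{i!\,l!^2}\Big)^{1/2}v_i.
$$
Let $L=\lfloor(1-\eta)pm\rfloor$, and let $q_k$ be the first sum restricted to $j\le L$. Since $\binom{2l}l4^{-l}\le1$, Hoeffding's inequality gives, for $k\le d$,
$$
\|v_k-q_k\|^2\le\mathrm P\{\operatorname{Bin}(d,1/2)>L\}\le e^{-\eta^2pm}. \tag{B.2}
$$
The coefficients in the second sum are at most $6^{j/2}$. So $q_k$ is a combination of $v_0,\ldots,v_L$ with coefficients bounded by $C^m$.

*Step 2: a cluster of components.* Let $m'=\lceil(1-\eta/2)m\rceil$ and $M=pm'$, so that $M-L\ge\eta m$. For $0<\epsilon\le1/2$, to be fixed below, put
$$
\delta=\epsilon/\sqrt m,\qquad y_i=i\delta\quad(1\le i\le m'),\qquad\omega(z)=\prod_{i=1}^{m'}(z-y_i)^p.
$$
Let $P(x,y)$ be the polynomial in $y$, of degree less than $M$, that matches $y\mapsto\phi(x-y)$ and its first $p-1$ derivatives at each $y_i$. Hermite's remainder formula is
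$$
\phi(x-y)-P(x,y)=\frac1{2\pi\mathrm i}\oint_{|z|=\sqrt m}\frac{\omega(y)}{\omega(z)}\,\frac{\phi(x-z)}{z-y}\,dz.
$$
For complex $y$ with $|y|=\epsilon\sqrt m$, one has $|\omega(y)/\omega(z)|\le(4\epsilon)^M$ and $\|\phi(\cdot-z)\|\le e^{m/2}$. The remainder therefore has $L^2$ norm at most $2(4\epsilon)^Me^{m/2}$. Cauchy's estimate on this circle gives, for $j\le L$,
$$
\Big\|v_j-\frac{\partial_y^jP(\cdot,0)}{\sqrt{j!}}\Big\|\le\frac{\sqrt{j!}}{(\epsilon\sqrt m)^j}\,2(4\epsilon)^Me^{m/2}\le C^m\epsilon^{\eta m}. \tag{B.3}
$$

The function $P(\cdot,y)$ is a combination of the $\phi^{(l)}(\cdot-y_i)$, $l<p$, with coefficients
$$
\frac{(-1)^l}{2\pi\mathrm i}\oint_{|z-y_i|=\delta/2}\frac{\omega(z)-\omega(y)}{(z-y)\,\omega(z)}\,\frac{(z-y_i)^l}{l!}\,dz.
$$
On this contour,
$$
|\omega(z)|\ge\{(\delta/2)^{m'}(i-1)!\,(m'-i)!\}^p\ge(c\epsilon\sqrt m)^M,\qquad
\Big|\frac{\omega(z)-\omega(y)}{z-y}\Big|\le M(3\epsilon\sqrt m)^{M-1}.
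$$
The coefficients are thus at most $C^m$ for $|y|=\epsilon\sqrt m$. By Cauchy's estimate again, those of $\partial_y^jP(\cdot,0)/\sqrt{j!}$ are at most $C^m\epsilon^{-3m}$.

Substitute the approximations (B.3) into $q_k$. The constants $C$ are absolute, so $\epsilon$ can be fixed, depending only on $\eta$, to make the resulting error at most $e^{-m}$. Together with (B.2), this yields real functions
$$
a_k(x)=\sum_{i=1}^{m'}\sum_{l<p}\alpha_{kil}\,\phi^{(l)}(x-y_i),\qquad|\alpha_{kil}|\le e^{Km},\qquad\|a_k-v_k\|\le e^{-\gamma m}, \tag{B.4}
$$
where $K$ and $0<\gamma\le1$ depend only on $\eta$.

*Step 3: the mixtures.* Set $w=e^{-\gamma m}$ and $J=\lceil A\sqrt m\rceil$, with $A$ to be fixed below in terms of $\eta$. Put $\alpha_{ki2}=0$ if $p=2$. The density $f_\theta$ has three kinds of component.

- For each $i\le m'$, there is one with weight, mean and variance equal to
$$
w+\sum_k\theta_k\alpha_{ki0},\qquad y_i-\frac1w\sum_k\theta_k\alpha_{ki1},\qquad1+\frac2w\sum_k\theta_k\alpha_{ki2}.
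$$
- For each integer $j$ with $1\le|j|\le J$, there is $N(j,1)$ with weight $w$. These form the floor.
- The remaining weight is given to $N(0,1)$.

There are $m'+2J+1\le m$ components. As $n^{-1/4}\le e^{-m/(4c_0)}$, a sufficiently small $c_0$ ensures that no parameter of the first kind moves by more than $\eta w/4$. Hence $f_\theta$ belongs to the required class.

The components other than $N(0,1)$ have total weight at most $2mw$ and first absolute moments $O(\sqrt m)$. Since $V_F=\mathrm E|X_1-X_2|/2$, the first two claims in (B.1) follow.

For the third claim, differentiation gives
$$
\partial_kf_\theta\big|_{\theta=0}=a_k-\phi\int a_k.
$$
The components that depend on $\theta$ have means at most $\sqrt m$ in absolute value and variances between $0.9$ and $1.1$. So, for a constant $K'$ depending on $\eta$ but not on $A$,
$$
|a_k(x)|+|v_k(x)|+|\partial_kf_\theta(x)|+|\partial_l\partial_kf_\theta(x)|\le e^{K'm-x^2/3}. \tag{B.5}
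$$
For $v_k$, this is Cauchy's estimate on a circle of radius $\sqrt m$, using $k\le6m$.

By (B.5) and $f_\theta\ge\phi/2$, the constant $A$ can be fixed so large that the integrals of $|a_k-v_k|$ and of $(\partial_kf_\theta-v_k)^2/f_\theta$ over $|x|>J$ are both at most $e^{-m}$. Since $\int v_k=0$, (B.4) then gives
$$
\Big|\int a_k\Big|\le\sqrt{2J}\,e^{-\gamma m}+e^{-m}.
$$
After reducing $c_0$ if necessary, (B.5) also shows that $\partial_kf_\theta$ differs from its value at $\theta=0$ by at most $de^{K'm}n^{-1/4}\le e^{-m}$, uniformly in $x$. Combining these bounds with (B.4),
$$
\int_{-J}^J(\partial_kf_\theta-v_k)^2\le CJe^{-2\gamma m}.
$$
On $[-J,J]$ the floor ensures that $f_\theta\ge w\phi(1/2)\ge w/3$. Therefore
$$
\int\frac{(\partial_kf_\theta-v_k)^2}{f_\theta}\le CJe^{-\gamma m}+e^{-m},
$$
and (B.1) holds with $c_1=\gamma/2$. ∎
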